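# Softmax gradient policy for variance minimization: exponential exploration time on every many-armed bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turinici proposed a softmax policy gradient algorithm that looks for the arm of lowest variance, with an almost sure convergence guarantee at a constant learning rate. We determine how long this search takes. Consider any $k$-armed bandit with bounded rewards whose suboptimal variances are bounded away from zero. For every fixed learning rate, the algorithm started from the uniform policy needs $e^{\Theta(k)}$ rounds, with probability arbitrarily close to one, before it draws the best arm even once. The lower bound holds instance by instance, however large the gaps are. It also covers the classical stochastic gradient bandit. When the gap is bounded below, polynomial time becomes possible exactly at learning rates of order $1/\log k$. When one arm is risk-free, deleting the running-average baseline reduces the time from exponential to polynomial.

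## 1 Introduction

A risk-averse learner facing a Multi-Armed Bandit (MAB) may want the most stable arm rather than the most profitable one. Turinici [1] treats this problem by policy gradient. Two draws from the selected arm estimate its variance, a running average serves as baseline, and a softmax policy is updated at a constant learning rate. The guarantee in [1] is asymptotic, so it is natural to ask whether it can be made efficient. There is no statistical obstacle: with $k$ arms and a constant gap, sampling the arms in turn identifies the best one in $O(k\log k)$ rounds.

We show that the algorithm needs exponential time. For a constant $c>0$, its first $e^{ck}$ rounds are spent on a small fraction of the arms, which is unlikely to contain the best one. No hard instance has to be constructed, because this happens on all instances that satisfy a mild non-degeneracy condition. An upper bound $e^{Ck}$ shows that the order of the exponent is exact.

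After a review of earlier work, Section 2 fixes the notation and Section 3 contains the results and their proofs. Section 4 gives two examples and Section 5 discusses the limitations.

### 1.1 Brief literature review

**Risk-aware bandits.** Sani et al. [2] studied the mean-variance criterion with confidence bounds and explicit exploration. The method of [1] instead adapts the gradient bandit of [3, Section 2.8], which explores only through the randomness of its policy.

**Convergence of gradient bandits.** Mei et al. proved almost sure convergence for small constant learning rates [4] and then for all constant rates [5]. Jia and Ouyang [6] obtain logarithmic regret for rates $\rho=O(1/k)$. For constant gaps and horizon $T$, Lattimore [7] obtains regret $O(k\log k\log T/\rho)$ when $\rho=O(1/\log(Tk))$, and asks whether this logarithm can be removed.

**Lower bounds.** Baudry et al. [8] give instances with asymptotically polynomial regret when $\rho$ exceeds a multiple of $1/k$. With exact gradients, exponential slowdowns are known for specially designed Markov decision processes [9] and for a specially designed bandit and initial policy [10].

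The closest result is due to Lattimore [11, Theorem 10]. It concerns a diffusion approximation and the gap vector $(0,\Delta,1,\dots,1)$. It gives regret $\Omega(T\Delta)$ when $k\ge C\log(T/\Delta)$ and $C\Delta^2\le\rho\le c/k$, with a remark that the last restriction can be lifted. There, a nearly optimal rival collects the preference lost by the other arms. Our result concerns the discrete algorithm, needs no such rival or any other structure in the gaps, and bounds the time of the first draw.

**Borrowed ideas.** The conservation law, the supermartingale in Lemma 2(i) and the comparison of preferences in Proposition 2(ii) are adapted from [7, 11]. Our clock is a discrete analogue of Rubin's embedding for reinforced processes [12]. Our potential is motivated by strict local martingales [13]. That a baseline can matter beyond variance reduction was observed by Chung et al. [14].

## 2 Softmax parameterized policy gradient bandit

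There are $k\ge6$ arms. Selecting arm $a$ produces a fresh loss in $[0,1]$ with mean $v_a$, and we label the arms so that $v_1\le\dots\le v_k$. The preferences start at $H_1=0$ and define the policy
$$\Pi_t(a)=e^{H_t(a)}/Z_t,\qquad Z_t=\sum_a e^{H_t(a)}.$$
In round $t$ the learner draws $A_t\sim\Pi_t$, observes the loss $\mathscr R_t$, and sets
$$H_{t+1}=H_t+\eta_t,\qquad \eta_t(a)=\rho\,(b_t-\mathscr R_t)\big(\mathbf 1_{A_t=a}-\Pi_t(a)\big).\tag{1}$$
The baseline $b_t\in[0,1]$ is measurable with respect to the history $\mathcal F_t$ before round $t$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\bar v_t=\sum_a\Pi_t(a)v_a$. Directly from (1),
$$\sum_a\eta_t(a)=0,\quad |\eta_t(a)|\le\rho,\quad \mathbb E_t|\eta_t(a)|\le2\rho\Pi_t(a),\quad \mathbb E_t\eta_t(a)=\rho\Pi_t(a)(\bar v_t-v_a).\tag{2}$$
In particular $\sum_aH_t(a)=0$, so $Z_t\ge k$ by Jensen's inequality. We study the times
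$$\zeta_a=\inf\{t:A_t=a\},\qquad \tau=\inf\{t:\Pi_t(1)\ge1/2\}.$$

### 2.1 Variance minimizing bandit

Let the rewards lie in $[0,1]$; any other bounded range only rescales $\rho$. Algorithm 1 of [1] draws two independent rewards $R_t,R_t'$ from arm $A_t$ and uses
$$\mathscr R_t=\tfrac12(R_t-R_t')^2,\qquad b_t=\frac1t\sum_{s<t}\mathscr R_s.\tag{3}$$
The second formula solves the baseline recursion of [1]. Here $v_a$ is the variance $\sigma_a^2$ of arm $a$. The mini-batch version takes for $\mathscr R_t$ the unbiased sample variance of $\ell\ge2$ draws.

### 2.2 General formulation

The lower bounds use only one property: a selected arm has some chance of being reinforced. Given $\beta,p\in(0,1]$, call round $t$ *regular* if
$$\mathbb P(\mathscr R_t\le b_t-\beta\mid\mathcal F_t,A_t=a)\ge p\qquad\text{for all }a\ge2.$$
Let $I_t$ be the indicator that round $t$ is not regular. Our hypothesis is
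$$\mathbb E\sum_{t<\tau}I_t\le N_0.\tag{H}$$
Section 3.1 shows that (3) satisfies (H) automatically when the suboptimal variances are bounded below.

## 3 Theoretical results

We measure progress by the clock
$$u_t=\sum_{s<t}1/Z_s.$$
Note that $u_{t+1}$ is $\mathcal F_t$-measurable. A given arm is unlikely to be drawn while the clock is small, and we will show that the clock stays small for exponentially long. We begin with a standard inequality.

**Lemma 1.** *Let $\gamma,L>0$ and let $D_t$ be $\mathcal F_{t+1}$-measurable with $\gamma|D_t|\le1$. With probability at least $1-e^{-\gamma L}$, for all $t$,*
$$\sum_{s<t}D_s>-L+\sum_{s<t}\big(\mathbb E_sD_s-\gamma\mathbb E_sD_s^2\big).$$

*Proof.* Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\mathbb E_se^{-\gamma D_s}\le\exp(-\gamma\mathbb E_sD_s+\gamma^2\mathbb E_sD_s^2)$. Apply the maximal inequality to the resulting nonnegative supermartingale. ∎

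**Lemma 2.** *Let $U,B>0$ and $B_t=\frac1k\sum_ae^{-H_t(a)}$.*

*(i) The process $B_t-2\rho e^\rho u_t$ is a supermartingale. Moreover $\sum_a|H_t(a)|\le2k\log(1+B_t)$, and*
$$\mathbb P(\exists t:\ u_t<U,\ B_t\ge B)\le\frac{1+2\rho e^\rho(U+1)}B.$$

*(ii) For an integer $T\ge1$ let $E=\{u_{T\wedge\tau}\ge U\}$. Then, for every arm $a$,*
$$\mathbb P\Big(\max_{t\le T}\Pi_t(1)>e/k\Big)\le\mathbb P(E)+6\rho U,\qquad \mathbb P(\zeta_a<T)\le\mathbb P(E)+12\rho U+3U.$$

*Proof.* (i) By (2) and $e^{-\eta}\le1+e^\rho|\eta|$,
$$\mathbb E_te^{-H_{t+1}(a)}\le e^{-H_t(a)}+2\rho e^\rho/Z_t.$$
As the preferences sum to zero, $\sum_a|H_t(a)|\le2\sum_a\log(1+e^{-H_t(a)})$, and Jensen's inequality gives the second claim. For the third, stop $B_t+2\rho e^\rho(U+1-u_t)$ when $u_t$ first reaches $U$. This is a nonnegative supermartingale, and the maximal inequality applies.

(ii) Let $\nu_a=\inf\{t:H_t(a)>1\}$. The set of rounds with $t<\nu_a$ and $u_{t+1}<U$ is predictable, and the sum of $\Pi_t(a)$ over it is at most $eU$. So arm $a$ is drawn in one of these rounds with probability at most $3U$. By (2) and Markov's inequality, we also have
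$$\mathbb P(\nu_a<\infty,\ u_{\nu_a}<U)\le6\rho U.$$

Since $e/k<1/2$, we have $\nu_1\le\tau$. Hence, outside $E$ and an event of probability at most $6\rho U$, we have $\nu_1>T$. This proves the first bound. It also gives $\tau>T$ and $u_T<U$. Discarding the two exceptional events for arm $a$ then gives the second bound. ∎

We now construct a potential. Fix $\bar\rho>0$ and $\delta\in(0,1]$, and assume (H) and $\rho\le\bar\rho$. Decreasing $\beta$ if necessary, assume $\beta\bar\rho\le1$. Until the end of the proof of Proposition 1, the positive constants $c,C,C_0,C_1,C_2$ depend only on $\beta,p,N_0,\bar\rho,\delta$, and $c,C$ may change from line to line. Put
$$U=\delta/\rho,\qquad\alpha=p\beta^2\rho^2/144.$$
Take a deadline $\theta\in[U/2,U]$, an index $1\le j<k$ and a number $\varepsilon\in(0,1)$. Set $\lambda=\varepsilon^{-2}$ and
$$f(x)=\int_{-\infty}^x\exp(-e^{-y})\,dy,\qquad\chi(x)=\frac1{1+e^{-x}},\qquad F=f-\varepsilon\chi,$$
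$$\omega(v)=\min\{1,e^{-\lambda(v-v_{j+1})}\},\qquad\omega_a=\omega(v_a),\qquad\bar\omega_t=\omega(\bar v_t).$$
While $u_t<\theta$, define
$$x_t(a)=H_t(a)+\log\big(\alpha(\theta-u_t)\big),\qquad\Psi_t=\sum_a\omega_aF(x_t(a)),$$
$$Y_t=\sum_ae^{x_t(a)}=\alpha(\theta-u_t)Z_t.$$

Informally, $\Psi_t$ measures the preference lying above a barrier that rises to infinity as the clock approaches $\theta$. Among equal arms, and up to scaling, a preference resembles the diffusion $dX=e^{X/2}dW$ in clock time. This is a strict local martingale, and $f$ describes the mean that it loses to infinity. The weights and the term $\varepsilon\chi$ handle unequal arms. The proofs do not use this description.

We will use the elementary relations
$$f'\le\chi\le e^x,\qquad1-f'\le\min(1,e^{-x})\le2(1-\chi),\qquad e^x(1-\chi)=\chi,\qquad\chi'=\chi(1-\chi),\tag{4}$$
and the fact that $\log\chi$, $\log(1-\chi)$ and $\log\chi'$ are 1-Lipschitz.

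Let $S=\inf\{t:\Psi_t<1\}$. For $t<S$, (4) gives $Y_t\ge\Psi_t\ge1$, and so
$$\theta-u_{t+1}=(\theta-u_t)(1-\alpha/Y_t)>0.\tag{5}$$
Thus everything is defined up to and including time $S$, and *the clock cannot pass $\theta$ until the potential has fallen below 1*. Finally, put
$$z_t(a)=\omega_af'(x_t(a))-\bar\omega_t,\qquad V_t=\sum_a\Pi_t(a)z_t(a)^2,$$
$$Q_t=\sum_a\Pi_t(a)\omega_a\big(1-\chi(x_t(a))\big)=\frac1{Y_t}\sum_a\omega_a\chi(x_t(a)),\qquad G_t=V_t+Q_t\le2.$$

**Lemma 3.** *There is $C_0$ such that, if $\varepsilon\le e^{-C_0/\rho}$, then $\Psi_1\ge\varepsilon\sum_a\omega_a$. Moreover, for $t<S$ the increment $D_t=\Psi_{t+1}-\Psi_t$ satisfies*
$$|D_t|\le C,\qquad\mathbb E_tD_t^2\le CG_t,\qquad\mathbb E_tD_t\ge\frac\rho\lambda G_t-C\,\frac{1+j\bar\omega_t}{Y_t}-CI_t.$$

*Proof.* Since $e^{-x_1(a)}=1/(\alpha\theta)\le C/\rho$, we have
$$f(x_1(a))\ge f'(x_1(a)-1)\ge e^{-C/\rho}\ge2\varepsilon$$
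for $C_0$ large. This gives the bound on $\Psi_1$.

Now fix $t<S$ and drop the time index. Write $f'_a=f'(x_a)$, $\chi_a=\chi(x_a)$ and $y_a=\bar v-v_a$, and note that $\Pi_a=e^{x_a}/Y$. By (5), the increment of $x_a$ is $\eta_a-d$, where
$$d=-\log(1-\alpha/Y)\in[\alpha/Y,\,2\alpha/Y].$$

*Step 1: size of the increment.* We have $|F'|\le2\chi$, so the shift by $d$ changes $\Psi$ by at most $Cd\sum_a\omega_a\chi_a\le CQ$.

For $|\tilde x-x_a|\le\rho$, (4) gives $|F'(\tilde x)-f'_a|\le C(1-\chi_a)$. Hence
$$|\omega_aF'(\tilde x)-\bar\omega|\le m_a:=|z_a|+C\omega_a(1-\chi_a).$$
The mean value theorem and $\sum_a\eta_a=0$ yield
$$|D|\le\sum_am_a|\eta_a|+CQ\le\rho\Big(m_{A_t}+\sum_a\Pi_am_a\Big)+CQ.$$
Since $m_a\le C$ and $\sum_a\Pi_am_a^2\le CG$, the first two bounds follow. The third follows as well when $I_t=1$. From now on the round is regular.

*Step 2: gain from convexity.* For $h\ge0$,
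$$f'(x+h)=f'(x)\exp\big(e^{-x}(1-e^{-h})\big)\ge f'(x)\big(1+e^{-x}(1-e^{-h})\big).$$
Integrating gives
$$f(x+h)-f(x)-hf'(x)\ge f'(x)e^{-x}h^2/3\qquad(0\le h\le1).$$
The left side is nonnegative for all real $h$ and increasing for $h\ge0$.

All but at most two arms satisfy $a\ne1$ and $\Pi_a\le1/2$. For such an arm, $\eta_a-d\ge\rho\beta/4$ with probability at least $p\Pi_a$. Its expected convexity remainder is therefore at least
$$p\Pi_af'_ae^{-x_a}\rho^2\beta^2/48=3\alpha f'_a/Y.$$
Using (2) and $d\le2\alpha/Y$, we obtain
$$\mathbb E_t\sum_a\omega_a\big[f(x_a+\eta_a-d)-f(x_a)\big]\ge\rho\sum_a\Pi_a\omega_af'_ay_a+\frac\alpha Y\sum_a\omega_af'_a-\frac{6\alpha}Y.\tag{6}$$

*Step 3: unequal arms.* We claim that
$$z_ay_a\ge\frac{z_a^2-\omega_a(1-f'_a)}\lambda-2\bar\omega(1-f'_a)\mathbf 1_{a\le j}.\tag{7}$$
The function $\omega$ is nonincreasing and $\lambda$-Lipschitz, and $|z_a|,|y_a|\le1$. There are four cases.

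- If $y_a\le0$, then $z_a\le0$ and $|z_a|\le\lambda|y_a|+\omega_a(1-f'_a)$. Multiply by $|z_a|$.
- If $y_a>0$ and $z_a\ge0$, then $z_a\le\omega_a-\bar\omega\le\lambda y_a$.
- If $y_a>0$, $z_a<0$ and $a>j$, then $\bar\omega=\omega_ae^{-\lambda y_a}$ and $|z_a|\le\omega_ae^{-\lambda y_a}(1-f'_a)$. So $z_a^2+\lambda|z_a|y_a\le|z_a|(1+\lambda y_a)\le\omega_a(1-f'_a)$.
- If $y_a>0$, $z_a<0$ and $a\le j$, then $\omega_a=1$ and $|z_a|\le\bar\omega(1-f'_a)$. Also $z_ay_a-z_a^2/\lambda\ge-2|z_a|$.

This proves (7). Since $\sum_a\Pi_ay_a=0$, (7) and (4) give
$$\sum_a\Pi_a\omega_af'_ay_a=\sum_a\Pi_az_ay_a\ge\frac{V-2Q}\lambda-\frac{2j\bar\omega}Y.\tag{8}$$

*Step 4: the correction term.* We have
$$\chi(x_a-d)-\chi_a\le-de^{-d}\chi'(x_a)\le-\frac{\alpha}{2Y}\chi_a(1-\chi_a).$$
Adding $\eta_a$ to the argument changes the value by at most $2\rho e^{\rho+1}\Pi_a\chi'(x_a)=2\rho e^{\rho+1}\chi_a^2/Y$ in expectation. Hence
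$$\mathbb E_t\chi(x_a+\eta_a-d)-\chi_a\le\frac1Y\Big(-\frac\alpha2\chi_a+C_1\rho\chi_a^2\Big).$$
Either $C_1\rho\chi_a\le\alpha/4$, or $e^{-x_a}\le1/\chi_a\le C_2/\rho$ and then $f'_a\ge e^{-C_2/\rho}$. In both cases
$$\mathbb E_t\chi(x_a+\eta_a-d)-\chi_a\le\frac1Y\Big(-\frac\alpha4\chi_a+C_1\rho e^{C_2/\rho}f'_a\Big).\tag{9}$$

For $C_0$ large we have $\varepsilon C_1\rho e^{C_2/\rho}\le\alpha$ and $\varepsilon\alpha/4\ge3\rho\varepsilon^2=3\rho/\lambda$. Multiply (9) by $\varepsilon\omega_a$, sum over $a$, subtract from (6) and insert (8). This gives
$$\mathbb E_tD\ge\frac\rho\lambda(V+Q)-\frac{2\rho j\bar\omega+6\alpha}Y.\qquad∎$$

So the potential decreases slowly, which forces the clock to come very close to $\theta$ before passing it. A short run cannot come very close to most deadlines. To exploit this, we draw $\theta$ uniformly from $[U/2,U]$, independently of the algorithm.

**Lemma 4.** *Let $\varepsilon\le e^{-C_0/\rho}$ and $\Theta>0$, and put $L=\frac\varepsilon4\sum_a\omega_a$ and $T=\lfloor e^\Theta\rfloor$. Outside an event of probability at most $2e^{-\Theta}+C\lambda/(\rho L)$, the event $E=\{u_{T\wedge\tau}\ge U\}$ implies that $S<\infty$,*
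$$\theta-u_S>Ue^{-2\Theta},\qquad\sum_{s<S}\frac1{Y_s}\le\frac{2\Theta}\alpha,\tag{10}$$
*and*
$$2L+\frac\rho{2\lambda}\sum_{s<S}G_s\le1+C\sum_{s<S}\frac{1+j\bar\omega_s}{Y_s}.\tag{11}$$

*Proof.* By (5), $S<T\wedge\tau$ on $E$. Given the run, the probability that $\theta$ lies in one of the intervals $(u_t,u_t+Ue^{-2\Theta}]$ with $t\le T$ is at most $2Te^{-2\Theta}\le2e^{-\Theta}$. Otherwise the first part of (10) holds. The second part follows, because (5) gives
$$\theta-u_S\le U\exp\Big(-\alpha\sum_{s<S}1/Y_s\Big).$$

Given $\theta$, apply Lemma 1 to $D_t\mathbf 1_{t<S}$ with $\gamma=c\rho/\lambda$ and $c$ small. By Lemma 3, outside an event of probability $e^{-\gamma L}\le1/(\gamma L)$, we have on $E$
$$1>\Psi_S\ge3L+\sum_{s<S}\Big(\frac\rho{2\lambda}G_s-C\,\frac{1+j\bar\omega_s}{Y_s}\Big)-C\sum_{s<\tau}I_s.$$
By (H), $C\sum_{s<\tau}I_s$ exceeds $L$ with probability at most $C/L$. This proves (11). ∎

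These lemmas lead to the main result. It makes no assumption on the gaps.

**Proposition 1.** *Fix $\beta,p,N_0$ and $q\in(0,1)$. The following statements hold for all large $k$, uniformly over all instances and baselines satisfying (H).*

*(i) For every $\rho>0$ there is $c_*>0$, independent of $k$, such that*
$$\mathbb P(\zeta_a\le e^{c_*k})\le q\ \text{ for every arm }a,\qquad\mathbb P\Big(\max_{t\le e^{c_*k}}\Pi_t(1)>e/k\Big)\le q.$$

*(ii) For every $\bar\rho>0$ there is $C_*$, independent of $k$, such that whenever $C_*/\log k\le\rho\le\bar\rho$,*
$$\mathbb P\Big(\max_{t\le\exp(k^{1/4})}\Pi_t(1)>e/k\Big)\le q.$$

*Proof.* (i) Let $\bar\rho=\rho$ and choose $\delta$ with $12\delta+3\delta/\rho\le q/2$. Take $j=1$ and $\varepsilon=e^{-C_0/\rho}$. Every weight is at least $e^{-\lambda}$, so $L\ge\kappa k$, where $\kappa=\varepsilon e^{-\lambda}/4$ does not depend on $k$.

By (10), the right side of (11) is at most $1+4C\Theta/\alpha$. Take $\Theta=2c_*k$ with $8Cc_*/\alpha\le\kappa$. Then (11) is impossible for large $k$, so $\mathbb P(E)=O(1/k)$ by Lemma 4. Lemma 2(ii) gives both claims.

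(ii) Take $\delta=q/8$, $C_*=\max(1,100C_0)$ and
$$\varepsilon=k^{-1/100},\qquad j=\lceil k^{1/3}\rceil,\qquad\Theta=k^{1/4}.$$
Then $\varepsilon\le e^{-C_0/\rho}$, $\lambda=k^{0.02}$ and $1/\alpha\le C\log^2k$. For large $k$ we also have $L\ge\varepsilon j/4\ge k^{0.32}$. The exceptional probability in Lemma 4 is therefore $o(1)$. We estimate both sides of (11) in terms of
$$\Gamma_t=\frac1k+\sum_{s<t}\frac{\bar\omega_s^2}{Z_s},$$
which does not depend on $\theta$.

*Left side.* By Lemma 2(i), outside an event of probability $\delta$ we have $B_s\le C$ for all $s<S$. At each such time, at least half of the arms satisfy $|H_s(a)|\le C$. For these arms $\Pi_s(a)\ge c/Z_s$, and $1-\chi(x_s(a))\ge c$ because $\alpha U\le C$. Since $\bar\omega_s^2\le2z_s(a)^2+2\omega_a$, it follows that $G_s\ge ck\bar\omega_s^2/Z_s$. The left side of (11) is thus at least
$$2k^{0.32}+\frac{c\,k^{0.98}}{\log k}\Big(\Gamma_S-\frac1k\Big).\tag{12}$$

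*Right side.* Define
$$J=\sum_{s:\ \theta-u_s>Ue^{-2\Theta}}\frac{\Gamma_{s+1}-\Gamma_s}{\Gamma_{s+1}\,(\theta-u_s)}.$$
Only indices with $u_s<U$ occur, and for them $\Gamma_{s+1}\le U+1$. So the sum of $(\Gamma_{s+1}-\Gamma_s)/\Gamma_{s+1}$ over these indices is at most $\log(k(U+1))$. Averaging over $\theta$ gives
$$\mathbb EJ\le\frac{4\Theta}U\log\big(k(U+1)\big)=O(k^{1/4}\log k).$$
Hence $J\le k^{0.3}$ with probability $1-o(1)$. By (10) and the definition of $Y_s$,
$$\sum_{s<S}\bar\omega_s^2/Y_s\le\Gamma_SJ/\alpha.$$
Now use $1+j\bar\omega_s\le2k^{0.05}+k^{-0.05}j^2\bar\omega_s^2$ together with (10). The right side of (11) is at most
$$C\log^2k\,\big(k^{0.3}+k^{11/12}\,\Gamma_S\big).$$

For large $k$ this is smaller than (12), whatever the value of $\Gamma_S\ge1/k$. So $\mathbb P(E)\le\delta+o(1)$, and Lemma 2(ii) bounds the required probability by $7\delta+o(1)\le q$. ∎

**Remark 1.** In case (i), the expected number of arms tried in $e^{c_*k}$ rounds is at most $qk$. In both cases, for every $T$ up to the stated horizon, the expected regret satisfies
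$$\sum_{t\le T}\mathbb E(\bar v_t-v_1)\ge(1-q)(1-e/k)(v_2-v_1)\,T.$$

**Remark 2.** The classical stochastic gradient bandit, with rewards in $[0,1]$ and no baseline, is (1) with $b_t=1$ and loss equal to one minus the reward. If the mean rewards are at least $\mu_0>0$, then (H) holds with $\beta=p=\mu_0/2$ and $N_0=0$. This includes deterministic rewards.

Taking $T=k^3$ in Remark 1 shows that the logarithm in the learning rate of [7] cannot be dropped. The regret is linear for $C_*/\log k\le\rho\le\bar\rho$ on every such instance with a constant gap.

The next result shows that the scale $k$ of the exponent and the scale $1/\log k$ of the learning rate are both exact. It does not need (H).

**Proposition 2.** *Fix $q,\Delta\in(0,1)$.*

*(i) For every $\rho>0$ there is $K=K(\rho,q,\Delta)$ such that $\mathbb P(\zeta_a>e^{Kk})\le q$ for every arm. If $v_2-v_1\ge\Delta$, then also $\mathbb P(\tau>e^{Kk})\le q$.*

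*(ii) If $v_2-v_1\ge\Delta$ and $k^{-1/2}\le\rho\le\Delta^2/(9\log k)$, then $\mathbb P(\tau>k^3)\le q$ for large $k$.*

*Proof.* (i) Let $\nu=\inf\{t:u_t\ge U\}$ for a constant $U$ chosen below. By Lemma 2(i), for a large constant $B$, with probability at least $1-q/2$ we have $Z_t\le k(1+B)^{2k}$ for all $t<\nu$. In that case
$$\nu\le2+Uk(1+B)^{2k}\le e^{Kk}.$$
It remains to choose $U$ so that each of the events $\{\nu<\infty,\ \zeta_a\ge\nu\}$ and $\{u_\tau\ge U\}$ has probability at most $q/2$. Here $u_\infty=\lim_tu_t$.

Before arm $a$ is drawn, $|\eta_t(a)|\le\rho\Pi_t(a)$, and hence $e^{-H_t(a)}\le1+\rho e^\rho u_t$. On the first event, therefore,
$$\sum_{t\le\zeta_a}\Pi_t(a)\ge\int_0^U\frac{du}{1+\rho e^\rho u}.$$
The left side has expectation at most 1, so Markov's inequality suffices when $U$ is large.

For the second event, let $\gamma=\min\{1,\Delta/(2\rho)\}$ and $\pi=\Pi_t(1)$. We have $\mathbb E_t\eta_t(1)\ge\rho\Delta\pi(1-\pi)$ and $\mathbb E_t\eta_t(1)^2\le\rho^2\pi(1-\pi)$. Hence
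$$\mathbb E_te^{-\gamma\eta_t(1)}\le1-\gamma\rho\Delta\pi(1-\pi)/2.$$
So $e^{-\gamma H_t(1)}$ is a supermartingale, and summing its expected decrements gives
$$\mathbb E\sum_{t<\tau}e^{(1-\gamma)H_t(1)}/Z_t\le\frac4{\gamma\rho\Delta}.$$
Also $\inf_tH_t(1)\ge-M$ with probability at least $1-e^{-\gamma M}$. Therefore
$$\mathbb P(u_\tau\ge U)\le e^{-\gamma M}+\frac{4e^M}{\gamma\rho\Delta U}.$$
Choose $M$ and then $U$ large.

(ii) Let $\nu'$ be the first time that $H_t(a)-H_t(1)\ge\Delta/2$ for some $a$. For $t<\tau\wedge\nu'$ we have $\Pi_t(1)\ge1/(2k)$ and $r_t:=\bar v_t-v_1\in[\Delta/2,1]$. Hence $\mathbb E_t\eta_t(1)\ge\rho\Delta/(4k)$.

At the stopping time $n=\tau\wedge\nu'\wedge(T+1)$, Lemma 2(i) and Jensen's inequality give $\mathbb EH_n(1)\le2k\log(2+2\rho e^\rho T/k)$. So, for any $\rho>0$,
$$\mathbb P(\tau\wedge\nu'>T)\le\frac{8k^2\log(2+2\rho e^\rho T/k)}{\rho\Delta T}.\tag{13}$$

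Now fix $a\ne1$ and $t<\tau\wedge\nu'$. Put $D_t=\eta_t(1)-\eta_t(a)$ and $m=\max\{\Pi_t(1),\Pi_t(a)\}$. Then $|D_t|\le2\rho$ and $\mathbb E_tD_t^2\le2\rho^2m$. Moreover,
$$\mathbb E_tD_t=\rho\big[(\Pi_t(1)-\Pi_t(a))r_t+\Pi_t(a)(v_a-v_1)\big]\ge\rho\Delta m/2.$$
If $\Pi_t(1)\ge\Pi_t(a)$, this inequality follows from $r_t\ge\Delta/2$. Otherwise it follows from $\Pi_t(a)-\Pi_t(1)\le\Pi_t(a)\Delta/2$.

Lemma 1 with $\gamma=\Delta/(4\rho)$ and $L=\Delta/2$, followed by a union bound over $a$, gives
$$\mathbb P(\nu'<\infty,\ \nu'\le\tau)\le ke^{-\Delta^2/(8\rho)}\le k^{-1/8}.$$
Combine this with (13) at $T=k^3$. ∎

### 3.1 Variance minimization version

For the algorithm of [1], the variance estimator itself guarantees (H).

**Proposition 3.** *Fix $\rho,v_0>0$, $\ell\ge2$ and $q\in(0,1)$. There are $c_*,K,k_0>0$ with the following property. Take any bandit with $k\ge k_0$ arms, rewards in $[0,1]$, and $\sigma_a^2\ge v_0$ for all $a\ge2$. Then the algorithm of Section 2.1 satisfies*
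$$\mathbb P\big(e^{c_*k}<\zeta_a\le e^{Kk}\big)\ge1-2q$$
*for every arm $a$, including the arm of lowest variance. If $\sigma_2^2-\sigma_1^2\ge\Delta>0$, the same holds for $\tau$, with $K$ depending also on $\Delta$. Propositions 1(ii) and 2(ii) apply to this algorithm as well.*

*Proof.* It suffices to check (H) with constants that depend only on $v_0$ and $\ell$.

Split $[0,1]$ into $m=\lceil4/\sqrt{v_0}\rceil$ equal intervals. Whatever the reward law, Jensen's inequality shows that all $\ell$ draws fall in a common interval with probability at least $m^{1-\ell}$. In that case $\mathscr R_t\le m^{-2}\le v_0/16$. With $\beta=v_0/16$ and $p=m^{1-\ell}$, every round in which $b_t\ge v_0/8$ is therefore regular.

For $2\le t<\tau$ we have $\sum_{s<t}\bar v_s\ge(t-1)v_0/2\ge tv_0/4$. The Azuma–Hoeffding inequality, applied to $\sum_{s<t}(\mathscr R_s-\bar v_s)$, gives
$$\mathbb P(t<\tau,\ b_t<v_0/8)\le e^{-tv_0^2/128}.$$
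So (H) holds with $N_0=1+128/v_0^2$. ∎

**Remark 3.** The same verification covers the mean-variance Algorithm 2 of [1] on Bernoulli arms with means in $[\mu_0,1-\mu_0]$. Normalize its weights so that $\lambda_\sigma+|\lambda_\mu|=1$, and add $|\lambda_\mu|$ to both loss and baseline, which leaves the update unchanged. The loss then lies in $[0,1]$, has mean at least $\mu_0(1-\mu_0)$, and vanishes with probability at least $\mu_0^\ell$. The baseline lies in $[0,1]$ and is at least the average in (3).

## 4 Examples

### 4.1 Toy problem: one risk-free arm, well separated

Let arm 1 pay a constant, and let the other arms have any reward laws on $[0,1]$ with variance at least $v_0$. Fair coins are an example. Fix any $\rho>0$. By Proposition 3, the algorithm (3) needs $e^{\Theta(k)}$ rounds both to draw the risk-free arm and to give it probability $1/2$.

Now delete the baseline, so that $b_t=0$. A draw of arm 1 changes nothing. A draw of any other arm gives
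$$\eta_t(1)-\eta_t(a)=\rho\mathscr R_t\big(\mathbf 1_{A_t=a}+\Pi_t(1)-\Pi_t(a)\big)\qquad(a\ne1).$$
By induction, $H_t(1)\ge H_t(a)$ at all times. So $\nu'=\infty$ in (13), which we apply with $\Delta=v_0$ to get
$$\mathbb P(\tau>k^2\log^2k)=O(1/\log k).$$

The two algorithms have the same expected update, yet the running average changes the time from polynomial to exponential. The example also shows that (H) cannot simply be omitted from Proposition 1.

### 4.2 Difficult setting: random separation

Consider a bounded analogue of the last experiment of [1]. The rewards are $\frac12\pm\sigma_a$ with equal probabilities, and the $\sigma_a^2$ are independent and uniform on $[1/20,1/4]$. Proposition 3 applies to every realization.

With ten arms, [1] attributes the failures of identification to small gaps. With many arms there is a second cause. For any fixed $m$ and any horizon $e^{o(k)}$, with probability tending to one, none of the $m$ best arms is drawn at all.

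## 5 Summary and discussion

At a fixed learning rate, the convergence guarantee of [1] cannot be strengthened to a time bound that is subexponential in the number of arms. The time is $e^{\Theta(k)}$ on every instance covered by Proposition 3, so stronger separation assumptions do not help. With a constant gap, polynomial time requires a learning rate $O(1/\log k)$, and a rate of that order achieves it.

The results assume bounded rewards, a uniform initial policy and a learning rate that is constant in time. They are asymptotic in $k$, and the constant $c_*$ given by the proof is very small, so they make no prediction for experiments with ten arms. We have not optimized the exponent $1/4$ in Proposition 1(ii). The limit law of $k^{-1}\log\tau$ and the critical value of $\rho\log k$ for a given family of instances remain open.
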